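\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\lse}{\operatorname{lse}}

\title{\Large\bf Exponential Gains from Non-Binary Hidden Units\\
in Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We compare restricted Boltzmann machines whose hidden units have different numbers of states, measuring size as the number of hidden units times a bound on the weights.
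We construct a machine with $n$ binary visible units, $O(n)$ hidden units of $O(n)$ states, and weights $O(\log n)$, whose Kullback-Leibler divergence to every binary machine of polynomial size is $\Omega(n/\log^3 n)$.
Bounded divergence requires a binary machine of size $\exp(\Omega(\sqrt n/\log n))$, or a na\"ive Bayes model with $\exp(\Omega(n))$ classes.
Together with a simulation theorem, this determines the worst-case cost of replacing $k$-valued hidden units by binary ones: it is $\exp(k^{1/2+o(1)})$.
Even dividing the number of states by a polylogarithmic factor has superpolynomial cost.
For unrestricted weights, we show that approximating a generic mixture of superlinearly many product distributions arbitrarily well takes $2^{(1-o(1))n}$ binary hidden units.
\end{abstract}

\section{Introduction}

A restricted Boltzmann machine (RBM) describes a distribution of visible variables by coupling them to a layer of hidden variables that do not interact with each other~\citep{Smolensky}.
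In a discrete RBM each hidden unit selects one of several mutually exclusive states.
The visible distribution is a product of experts, and an expert with $k$ states is a mixture of $k$ product distributions.
Binary RBMs and na\"ive Bayes models are the two extreme cases.

\citet{MMdiscrete} developed the geometry of these models and argued that exclusive hidden states are a natural fit for many learning problems.
However, their bounds on approximation errors depend on the hidden layer only through its contribution to the parameter count.
In those bounds a $k$-valued unit is worth exactly $k-1$ binary units.
This leaves a basic question open.
Are non-binary hidden units a convenience, or can they express distributions that are out of reach of binary units of comparable size?

Previous comparisons mostly favor binary units.
A na\"ive Bayes model needs exponentially many classes to contain a binary RBM~\citep{MMmixture}.
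Problem~1.1 of that paper also asks about the reverse inclusion, for which it is shown there that matching dimensions is not enough in general.
For three visible bits, one ternary hidden unit and two binary hidden units give the same model up to closure~\citep{Seigal}.
Dimension cannot reveal an advantage of non-binary units, because binary RBMs always have the expected dimension~\citep{MMkronecker}; see \citet{AMO} for related bounds with general hidden units.
The closest lower bound is due to \citet{Martens}, who showed that binary RBMs cannot efficiently represent a distribution defined by the inner product modulo two, under an exponential bound on the weights.
Their hard distribution is not supplied by a small discrete RBM, so their result does not compare types of hidden units.

We show that exclusive states give an exponential gain, and we determine its exponent.
The separating distribution is a P\'olya urn in which each color is encoded by four bits.
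Each hidden unit points to an earlier draw, whose color is copied.
The uniform distribution approximates this urn with divergence $O(n)$, and no binary RBM of polynomial size gets below the order $n/\log^3 n$.
The lower bound adapts the polynomial method and its lifting to composed functions in communication complexity~\citep{NS,Razborov,ShiZhu,Sherstov}.
The additional difficulty is that the distribution under which a function is hard to approximate must be the Gibbs distribution of that same function, and must have a small discrete RBM.
The urn meets both requirements.

\medskip

Section~\ref{sec:prelim} fixes notation and recalls two tools.
Section~\ref{sec:expansion} expands a hidden unit into terms that involve few of its states (Lemma~\ref{lem:expansion} and Proposition~\ref{prop:norm}).
Section~\ref{sec:urn} constructs the urn (Proposition~\ref{prop:urn}) and a signed measure that detects it (Lemma~\ref{lem:test}).
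Section~\ref{sec:errors} proves the main lower bound (Theorem~\ref{thm:main}), its near optimality (Proposition~\ref{prop:tight}), and a bound for na\"ive Bayes models (Proposition~\ref{prop:nb}).
Section~\ref{sec:simulation} simulates arbitrary discrete RBMs by binary ones (Theorem~\ref{thm:simulation}) and derives the exponent $1/2$ (Corollary~\ref{cor:cost}).
Section~\ref{sec:unrestricted} treats inclusions of models with unrestricted weights (Theorem~\ref{thm:inclusion} and Corollary~\ref{cor:mixtures}).

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Xcal=\{0,1\}^n$ with $n\geq2$, and logarithms are natural.
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.
We write $\langle f,f'\rangle=\sum_{x\in\Xcal}f(x)f'(x)$, $x^I=\prod_{i\in I}x_i$, and $d_H$ for the Hamming distance.

\subsection{Discrete restricted Boltzmann machines}

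Let $\lse(y_1,\ldots,y_k)=\log\sum_h e^{y_h}$.
Let $\Ycal=\Ycal_1\times\cdots\times\Ycal_m$ with $|\Ycal_j|=s_j\geq2$.
The model $\RBM_{\Xcal,\Ycal}$ consists of the distributions proportional to $e^F$, where
\begin{equation}\label{eq:potential}
F=\ell_0+\sum_{j=1}^m\lse(\ell_{j,0},\ldots,\ell_{j,s_j-1}),
\end{equation}
the $\ell$'s are affine functions on $\Xcal$, and $\ell_{j,0}=0$.
We call $F$ a \emph{potential}.
For $m=1$ and $s_1=k$ this is the na\"ive Bayes model $\Mcal_{n,k}$.

The \emph{weights} are the coefficients of the $\ell_{j,h}$, including their constant terms.
For $m,W\geq1$ and $s\geq2$, let $\RBM_n(m,s,W)$ be the set of distributions representable with at most $m$ hidden units, at most $s$ states per unit, and weights of absolute value at most $W$.
The function $\ell_0$ is unrestricted.
We refer to $mW$ as the \emph{size}.

Errors are measured by the Kullback-Leibler divergence $D(p\|q)=\langle p,\log(p/q)\rangle$, which is the loss in expected log-likelihood.
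Since $\sum_{q(x)>p(x)}p(x)\log(q(x)/p(x))\leq1$, positive distributions satisfy
\begin{equation}\label{eq:l1}
\langle p,|\log p-\log q|\rangle\leq D(p\|q)+2 .
\end{equation}
If two potentials differ by at most $\delta$ everywhere, then their distributions satisfy $|\log p-\log q|\leq2\delta$.

\subsection{Binary hidden units}

Binary hidden units can generate any interaction among visible units~\citep{Younes,MR}.
We need a simple version with bounds on the weights.

\begin{lemma}\label{lem:interaction}
Let $I\subseteq[n]$, $\beta\in\R$, and $A>0$.
The function $\beta x^I$ is uniformly within $2^{|I|}e^{-A}$ of a potential with $2^{|I|}$ binary hidden units and weights at most $(|I|+1)(|\beta|+1+A)$.
\end{lemma}
\begin{proof}
Up to a constant, $\beta x^I=\sum_{\xi\in\{0,1\}^I}\beta_\xi\mathbf 1_{\{x_I=\xi\}}$ with $1\leq\beta_\xi\leq|\beta|+1$.
The function $\log\big(1+(e^{\beta_\xi}-1)e^{-(\beta_\xi+A)d_H(x_I,\xi)}\big)$ is contributed by one binary unit.
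It equals $\beta_\xi$ when $x_I=\xi$ and lies in $[0,e^{-A}]$ otherwise.
\end{proof}

\subsection{Approximate inclusion-exclusion}

The next theorem sharpens results of \citet{LN} and \citet{NS}; see also \citet{KLS}.

\begin{theorem}[\citet{BCWZ}]\label{thm:and}
For $k\geq1$ and $0<\delta\leq1/3$ there is a multilinear polynomial $P$ of degree at most $C\sqrt{k\log(1/\delta)}$ with $|P(b)-b_1\cdots b_k|\leq\delta$ for all $b\in\{0,1\}^k$.
\end{theorem}

By multilinearity the same inequality holds on $[0,1]^k$.

\section{Expansions of a hidden unit}\label{sec:expansion}

In this section we show that a $k$-valued unit is close to a signed combination of terms that each involve about $\sqrt k$ states.

\subsection*{Reduction to few states}

Let $\Phi(y)=\exp(-e^{-y})$ be the Gumbel distribution function.
We use the identity
\begin{equation}\label{eq:gumbel}
\prod_{h=1}^k\Phi(\lambda-y_h)=\Phi(\lambda-\lse(y)),
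\end{equation}
which underlies the description of $\lse$ as an expected maximum~\citep[see][]{Hazan}.

\begin{lemma}\label{lem:expansion}
Let $k\geq2$, $B\geq1$, $0<\eta\leq1$, and $R=4kB/\eta$.
For $S\subseteq[k]$ put
\[
J_S(y)=\int_{-R}^R\prod_{h\in S}\Phi(\lambda-y_h)\,d\lambda .
\]
There are an integer $1\leq d\leq C\sqrt{k\log R}$, a real number $\gamma$, and coefficients $\gamma_S$ with $\sum_S|\gamma_S|\leq k^{4d}$, such that
\[
\Big|\lse(y)-\gamma-\sum_{|S|\leq d}\gamma_SJ_S(y)\Big|\leq\eta
\quad\text{for all }y\in[-B,B]^k .
\]
\end{lemma}
\begin{proof}
Let $I(\sigma)=\int_{-R}^R\Phi(\lambda-\sigma)\,d\lambda$, so that $I'(\sigma)=\Phi(-R-\sigma)-\Phi(R-\sigma)$.
Both $1-\Phi(T)$ and $\Phi(-T)$ are at most $e^{-T}$.
Hence $|I'(\sigma)+1|\leq2e^{-3kB/\eta}$ for $|\sigma|\leq kB$, and on this interval
\[
|\sigma-I(0)+I(\sigma)|\leq2kB\,e^{-3kB/\eta}\leq\eta/2 .
\]
This applies to $\sigma=\lse(y)$, because $|\lse(y)|\leq B+\log k\leq kB$.

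Take $P$ from Theorem~\ref{thm:and} with $\delta=\eta/(4R)\geq R^{-2}$, and let $d$ be its degree.
By eq.~\eqref{eq:gumbel}, $I(\lse(y))$ is within $\eta/2$ of $\int_{-R}^RP(\Phi(\lambda-y_1),\ldots,\Phi(\lambda-y_k))\,d\lambda$.
So we can take $\gamma=I(0)$ and let $\gamma_S$ be the coefficients of $-P$.
Since $|P|\leq2$ on $\{0,1\}^k$, M\"obius inversion gives $|\gamma_S|\leq2^{d+1}$.
There are at most $(k+1)^d$ sets $S$, and $2^{d+1}(k+1)^d\leq k^{4d}$.
\end{proof}

\subsection*{The product norm}

A \emph{bounded product} is a function $x\mapsto\prod_if_i(x_i)$ with $f_i\colon\{0,1\}\to\mathbb C$ and $|f_i|\leq1$.
For $f\colon\Xcal\to\mathbb C$ let $\|f\|_*$ be the infimum of the sum of the absolute values of the coefficients, over all expressions of $f$ as a linear combination of bounded products.
This is a norm with $\|ff'\|_*\leq\|f\|_*\|f'\|_*$.
If $\ell$ is a real affine function, then $e^{\mathrm i\ell}$ is a bounded product.

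\begin{proposition}\label{prop:norm}
Let $q\in\RBM_n(m,s,W)$ and $L=\log(nmsW)$.
Then $\log q=\ell+f+f'$, where $\ell$ is affine, $|f'|\leq1$ everywhere, and
\[
\|f\|_*\leq\exp\big(C(L+\sqrt{sL}\,\log(sL))\big).
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:expansion} to each hidden unit, with $k=s_j$, $B=(n+1)W$, and $\eta=1/m$.
For every unit $\log R\leq CL$ and $d\leq C\sqrt{sL}$.
The errors add up to a function $f'$ with $|f'|\leq1$.
Let $f$ be the sum of all terms $\gamma_SJ_S$.

Fix a smooth compactly supported function $\chi$ that equals one on $[-2,2]$, and put $\Phi_R(y)=\Phi(y)\chi(y/R)$.
The $L^1(\R)$ norms of $\Phi_R$, $\Phi_R'$, and $\Phi_R''$ are at most $CR$, $C$, and $C$.
Therefore $|\widehat{\Phi_R}(\xi)|\leq C\min\{R,|\xi|^{-1},\xi^{-2}\}$, and $\widehat{\Phi_R}$ has $L^1$ norm at most $C\log R$.
For $|\lambda|\leq R$ the function $\lambda-\ell_{j,h}$ takes values in $[-2R,2R]$.
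Fourier inversion thus gives $\|\Phi(\lambda-\ell_{j,h})\|_*\leq C\log R$.
Each unit contributes at most $s^{4d}\cdot2R\,(C\log R)^d$ to $\|f\|_*$, and the claim follows by summing over the units.
\end{proof}

\section{P\'olya urns as products of experts}\label{sec:urn}

In this section and the next, $n=4N$ with $N\geq8$, and $a=1/\log N<1/2$.
Split $x\in\Xcal$ into blocks $x^{(1)},\ldots,x^{(N)}\in\{0,1\}^4$.
The \emph{color} of a block $b$ is
\[
z(b)=b_1b_2+b_3+b_4\pmod2 .
\]
Each color has eight blocks.
Write $z_i=z(x^{(i)})\in\{0,1\}$ and $t=\sum_iz_i$.

\begin{definition}
The \emph{encoded urn} is the distribution
\begin{equation}\label{eq:urn}
p^*(x)=8^{-N}\prod_{i=1}^N\frac{a+|\{j<i\colon z_j=z_i\}|}{2a+i-1}.
\end{equation}
\end{definition}

Thus the colors are drawn from a P\'olya urn with initial mass $a$ on each color, and each block is uniform given its color.

\begin{proposition}\label{prop:urn}
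There is an explicit distribution $p_n\in\RBM_n(n/4,\,32n,\,41\log n)$ with $p^*/2\leq p_n\leq2p^*$.
\end{proposition}
\begin{proof}
Up to a constant factor, the $i$-th factor of eq.~\eqref{eq:urn} is
\[
1+\frac1a\sum_{j<i}\ \sum_{b,b'\colon z(b)=z(b')}\mathbf 1_{\{x^{(i)}=b,\;x^{(j)}=b'\}} .
\]
Replace each indicator by $\exp\big(-5\log N\,(d_H(x^{(i)},b)+d_H(x^{(j)},b'))\big)$.
For $i\geq2$ the result is the factor of a hidden unit with $1+128(i-1)\leq32n$ states and weights at most $41\log N$.
Let $p_n$ be the normalized product of the new factors.
Each factor was at least one and has increased by at most $128N^{-4}\log N$.
Hence the product has been multiplied by a number between $1$ and $\exp(128N^{-3}\log N)\leq2$.
\end{proof}

\subsection*{The urn as a continuous mixture}

For $\varphi\in[0,\pi]$ put $\alpha=(1-\cos\varphi)/2$ and
\[
\mu_\varphi(x)=8^{-N}\alpha^t(1-\alpha)^{N-t}=\prod_{i=1}^N\frac{1+(-1)^{z_i}\cos\varphi}{16}.
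\]
In terms of the beta function, eq.~\eqref{eq:urn} reads $p^*(x)=8^{-N}\mathrm B(t+a,N-t+a)/\mathrm B(a,a)$.
So $p^*$ is the mixture of the $\mu_\varphi$ in which $\alpha$ has the $\operatorname{Beta}(a,a)$ distribution:
\begin{equation}\label{eq:mixture}
p^*=\int_0^\pi\mu_\varphi\,\rho(\varphi)\,d\varphi,
\qquad\rho(\varphi)=\frac{(\sin\varphi)^{2a-1}}{Z},
\qquad Z\leq\frac{\pi}{2a}.
\end{equation}
The bound on the normalizing constant $Z$ follows from $\sin\varphi\geq2\varphi/\pi$ on $[0,\pi/2]$.
Let $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

\begin{lemma}\label{lem:entropy}
For all $\varphi$ we have $\mu_\varphi\leq N^3p^*$, and hence $0\leq D(\mu_\varphi\|p^*)\leq3\log N$.
Moreover, for integers $r\geq1$,
\begin{equation}\label{eq:cosine}
-\frac1\pi\int_0^\pi H(\alpha)\cos(r\varphi)\,d\varphi=
\begin{cases}1/(r^3-r),& r\text{ even},\\0,& r\text{ odd}.\end{cases}
\end{equation}
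\end{lemma}
\begin{proof}
We have $\mathrm B(a,a)\leq4/a$ and
\[
\mathrm B(t+a,N-t+a)\geq\mathrm B(t+1,N-t+1)=\frac1{(N+1)\binom Nt}\geq\frac{\alpha^t(1-\alpha)^{N-t}}{N+1}.
\]
The first claim follows, since $4(N+1)\log N\leq N^3$.

The Fourier series $\log\alpha=-2\log2-2\sum_{r\geq1}\cos(r\varphi)/r$ gives, for $r\geq2$,
\[
\frac1\pi\int_0^\pi\alpha\log\alpha\,\cos(r\varphi)\,d\varphi
=-\frac1{2r}+\frac1{4(r-1)}+\frac1{4(r+1)}=\frac1{2(r^3-r)}.
\]
The substitution $\varphi\mapsto\pi-\varphi$ exchanges $\alpha$ with $1-\alpha$ and multiplies $\cos(r\varphi)$ by $(-1)^r$.
This proves eq.~\eqref{eq:cosine}.
\end{proof}

\subsection*{A signed mixture}

The cosine coefficients of the entropy decay only polynomially, a fact that also governs entropy estimation~\citep{WuYang}.
We will see that the coefficients of $\varphi\mapsto\langle\mu_\varphi,f\rangle$ decay exponentially for bounded products $f$.
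A band of high frequencies therefore distinguishes the two.

\begin{lemma}\label{lem:test}
Let $\Lambda=4\log N$.
For every integer $1\leq g\leq N$ there is a function $\psi\colon\Xcal\to\R$ such that:
\begin{itemize}
\item[(i)] $|\psi|\leq\Lambda p^*$.
\item[(ii)] $\langle\psi,f\rangle=0$ for every polynomial $f$ of degree less than $2g$.
\item[(iii)] $|\langle\psi,f\rangle|\leq4g\,2^{-g}\|f\|_*$ for every function $f$.
\item[(iv)] $\langle\psi,\log p^*\rangle\geq N/(64g^2)-3\Lambda\log N$.
\end{itemize}
\end{lemma}
\begin{proof}
Put
\[
\kappa(\varphi)=\frac1\pi\sum_{j=g}^{2g-1}\cos(2j\varphi),
\qquad\psi=\int_0^\pi\mu_\varphi\,\kappa(\varphi)\,d\varphi .
\]

For (i): Summing a geometric series gives
$\pi|\kappa|\leq\min\{g,1/\sin\varphi\}\leq g^{2a}(\sin\varphi)^{2a-1}$.
Since $g^{2a}\leq e^2$, eq.~\eqref{eq:mixture} yields $|\kappa|\leq e^2\rho/(2a)\leq\Lambda\rho$.

For (ii): A monomial of degree less than $2g$ involves fewer than $2g$ blocks.
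Its mean under $\mu_\varphi$ is a polynomial in $\cos\varphi$ of degree less than $2g$, and $\kappa$ is orthogonal to all such polynomials.

For (iii): We may assume that $f$ is a bounded product.
Then $\langle\mu_\varphi,f\rangle=Q(\cos\varphi)$ with $Q(w)=\prod_{i=1}^N(A_i+wB_i)$.
Here $A_i$ is the uniform average of the part of $f$ on the $i$-th block, and $B_i$ is the uniform average of that part multiplied by $(-1)^{z_i}$.
Write this part as $f_1(b_1)f_2(b_2)f_3(b_3)f_4(b_4)$, and put $f_l^\pm=(f_l(0)\pm f_l(1))/2$.
The matrix $((-1)^{b_1b_2})_{b_1,b_2}$ has operator norm $\sqrt2$, so the average of $(-1)^{b_1b_2}f_1(b_1)f_2(b_2)$ has absolute value at most $1/\sqrt2$.
As $|f_l^+|^2+|f_l^-|^2\leq1$, the Cauchy-Schwarz inequality gives
\[
|A_i|+\sqrt2\,|B_i|\leq|f_3^+f_4^+|+|f_3^-f_4^-|\leq1 .
\]
Thus $|Q|\leq1$ on the complex disc $|w|\leq\sqrt2$, and the coefficient of $w^r$ in $Q$ has absolute value at most $2^{-r/2}$.
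Terms with $r<2g$ do not contribute to $\langle\psi,f\rangle$, and $\int_0^\pi|\kappa|\leq g$.
Hence $|\langle\psi,f\rangle|\leq g\sum_{r\geq2g}2^{-r/2}\leq4g\,2^{-g}$.

For (iv): We have
\[
\langle\mu_\varphi,\log p^*\rangle=-N\log8-NH(\alpha)-D(\mu_\varphi\|p^*).
\]
Integrate against $\kappa$.
The first term contributes zero.
By eq.~\eqref{eq:cosine} the second contributes at least $Ng(4g)^{-3}$.
By Lemma~\ref{lem:entropy} and $|\kappa|\leq\Lambda\rho$, the third contributes at least $-3\Lambda\log N$.
\end{proof}

\section{Approximation errors}\label{sec:errors}

We can now prove the main result.
Recall that $p_n$ has at most $n/4$ hidden units, with at most $32n$ states each, and weights $O(\log n)$.

\begin{theorem}\label{thm:main}
For every $q\in\RBM_n(m,s,W)$, with $L=\log(nmsW)$,
\[
D(p_n\|q)\geq\frac{c\,n}{\big(L^2+sL\log^2(sL)\big)\log n}-C\log n .
\]
In particular, for binary hidden units,
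\[
D(p_n\|q)\geq\frac{c\,n}{\log^2(nmW)\,\log n}-C\log n .
\]
\end{theorem}
\begin{proof}
Write $\log q=\ell+f+f'$ as in Proposition~\ref{prop:norm}.
Choose a positive integer $g\leq C(L+\sqrt{sL}\log(sL))$ with $4g\,2^{-g}\|f\|_*\leq1$.
If $g>N$, then the claimed lower bound is negative for suitable constants.
Otherwise take $\psi$ from Lemma~\ref{lem:test}.
Items (ii), (iii), and (i), applied to $\ell$, $f$, and $f'$ respectively, show that
\[
|\langle\psi,\log q\rangle|\leq1+\Lambda .
\]
By Proposition~\ref{prop:urn} we have $|\psi|\leq2\Lambda p_n$ and $|\langle\psi,\log p_n-\log p^*\rangle|\leq\Lambda$.
Now eq.~\eqref{eq:l1} and item (iv) give
\[
2\Lambda\big(D(p_n\|q)+2\big)\geq\langle\psi,\log p_n-\log q\rangle
\geq\frac N{64g^2}-3\Lambda\log N-2\Lambda-1 .
\]
Therefore
\[
D(p_n\|q)\geq\frac{N}{512\,g^2\log N}-\frac32\log N-4,
\]
which is the first claim.
For $s=2$ we have $sL\log^2(sL)\leq CL^2$.
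\end{proof}

A binary RBM of polynomial size thus has error $\Omega(n/\log^3n)$.
For fixed $0<\delta<1/2$, a binary RBM of size $\exp(n^\delta)$ still has error $\Omega(n^{1-2\delta}/\log n)$.
This trade-off between size and error is optimal up to logarithmic factors:

\begin{proposition}\label{prop:tight}
For every integer $g\geq2$ there is a $q\in\RBM_n(m,2,W)$ with $\log(mW)\leq Cg\log n$ and $D(p_n\|q)\leq C(n/g^2+\log n)$.
\end{proposition}
\begin{proof}
By eq.~\eqref{eq:mixture} and Lemma~\ref{lem:entropy}, $\log p^*(x)$ is within $3\log N$ of
\[
\max_\varphi\log\mu_\varphi(x)=-N\log8-NH(t/N).
\]
Truncating the cosine series given by eq.~\eqref{eq:cosine} yields a polynomial $T$ of degree at most $g$ with $|T+H|\leq C/g^2$ on $[0,1]$.
The function $NT(t/N)$ is bounded by $CN$ and has degree at most $4g$ in $x$.
It is a sum of at most $(n+1)^{4g}$ terms $\beta x^I$ with $|I|\leq4g$ and $|\beta|\leq C2^{4g}N$.
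Apply Lemma~\ref{lem:interaction} to each term with $A=4g\log(2n+2)$, so that the total additional error is at most one.
\end{proof}

The same distribution is also hard for na\"ive Bayes models, whatever their weights.

\begin{proposition}\label{prop:nb}
Every $q\in\Mcal_{n,K}$ satisfies $D(p_n\|q)\geq cn-\log K-C\log n$.
\end{proposition}
\begin{proof}
Let $\nu_\alpha$ be the law of one block under $\mu_\varphi$.
Its one-bit marginals are uniform, so it is not a product distribution unless $\alpha=1/2$.
By compactness there is a constant $\beta<1$ with $\sum_b\sqrt{\nu_\alpha(b)\nu(b)}\leq\beta$ for all product distributions $\nu$ on $\{0,1\}^4$ and all $\alpha$ with $|\alpha-1/2|\geq1/4$.
Write $q=\sum_{l=1}^K\lambda_lq_l$ with product distributions $q_l$.
For these $\alpha$, Jensen's inequality gives
\[
D(\mu_\varphi\|q)\geq-2\log\sum_l\sqrt{\lambda_l}\,\langle\sqrt{\mu_\varphi},\sqrt{q_l}\rangle\geq2N\log(1/\beta)-\log K .
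\]
These $\alpha$ have $\operatorname{Beta}(a,a)$ probability at least $1/2$.
Hence
\[
D(p^*\|q)=\int_0^\pi\big(D(\mu_\varphi\|q)-D(\mu_\varphi\|p^*)\big)\rho\,d\varphi
\geq N\log(1/\beta)-\log K-3\log N .
\]
Finally, eq.~\eqref{eq:l1} and Proposition~\ref{prop:urn} imply $D(p_n\|q)+2\geq\frac12(D(p^*\|q)-\log2)$.
\end{proof}

\section{Simulation by binary hidden units}\label{sec:simulation}

In this section we show that no machine of polynomial size with $k$-valued units is much harder than the urn.

\begin{theorem}\label{thm:simulation}
Let $p\in\RBM_n(m,k,W)$, $0<\varepsilon\leq1$, and $L=\log(nmkW/\varepsilon)$.
There is a $q\in\RBM_n(m',2,W')$ with
\[
m'W'\leq\exp\big(C\sqrt k\,L^{3/2}\big)
\]
and $|\log p-\log q|\leq\varepsilon$ everywhere.
In particular, $D(p\|q)\leq\varepsilon$.
\end{theorem}

The proof uses Lemma~\ref{lem:expansion} and the following variant of the representation of symmetric functions by \citet{Martens}.

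\begin{lemma}\label{lem:ridge}
Let $U\geq1$ be an integer and $0<\delta\leq1$.
Let $u$ be an affine function with integer coefficients and $|u|\leq U$ on $\Xcal$, and let $f\colon\mathbb Z\to[-U,U]$.
Then $f\circ u$ is uniformly within $\delta$ of a potential with at most $2U+1+2n^2$ binary hidden units and weights at most $(nU/\delta)^C$.
\end{lemma}
\begin{proof}
Let $A=4U+\log((2U+1+2n^2)/\delta)$.
For integers $|v|\leq U$ put
\[
K_v=2A+f(v+1)-2f(v)+f(v-1)\in[A,3A].
\]
Comparing second differences shows that $f(u)+Au^2-\sum_vK_v\max\{0,u-v\}$ is affine in $u$ on the integers of $[-U,U]$.
The function $\log(1+e^{K_v(u-v)})$ is within $e^{-A}$ of
\[
K_v\max\{0,u-v\}+\mathbf 1_{\{u=v\}}\log2 ,
\]
and the indicators sum to one.
So $2U+1$ binary units represent $f(u)+Au^2$ with error at most $(2U+1)e^{-A}$.
The remaining function $-Au^2$ is an affine function plus at most $n^2/2$ terms $\beta x_ix_{i'}$ with $|\beta|\leq8AU^2$.
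Lemma~\ref{lem:interaction} represents it with at most $2n^2$ units and error at most $2n^2e^{-A}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Round the weights of $p$ toward zero to multiples of $1/Q$, where $Q=\lceil6m(n+1)/\varepsilon\rceil$.
Since $\lse$ is $1$-Lipschitz in the maximum norm, this changes the potential by at most $\varepsilon/6$.
Apply Lemma~\ref{lem:expansion} to each rounded unit, with $B=(n+1)W$ and $\eta=\varepsilon/(6m)$.
Let $d\leq C\sqrt{kL}$ and $R\leq e^{CL}$ be the largest values that occur.
Up to an affine function and a further error $\varepsilon/6$, the potential is a sum of at most $mk^{4d}$ terms $\gamma_SJ_S$, each bounded by $2Rk^{4d}$.

Each term depends on $x$ only through functions $u_1,\ldots,u_{|S|}$ of the form $Q\ell_{j,h}$.
These have integer coefficients and are bounded by $QB$.
With $E=2\lceil QB\rceil+1$, the single function $u=\sum_iE^{i-1}u_i$ determines all of them, and $|u|\leq E^d$.
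Hence Lemma~\ref{lem:ridge} applies to each term, with $U\leq e^{CdL}$ and $\delta=\varepsilon/(6mk^{4d})$.
Adding the resulting potentials gives a binary RBM of size at most $e^{CdL}$ whose potential is within $\varepsilon/2$ of that of $p$.
\end{proof}

To compare the two bounds, let $S_s(k)$ be the infimum of all $S$ with the following property: for every $n\leq k$ and $p\in\RBM_n(k,k,k)$ there is a $q\in\RBM_n(m,s,W)$ with $mW\leq S$ and $D(p\|q)\leq1$.
This is the worst-case cost of replacing $k$-valued units by $s$-valued units.

\begin{corollary}\label{cor:cost}
For all sufficiently large $k$ and all $2\leq s\leq k$,
\[
c\min\Big\{\frac{\sqrt k}{\log k},\frac k{s\log^4k}\Big\}-2\log k\;\leq\;\log S_s(k)\;\leq\;C\sqrt k\,\log^{3/2}k .
\]
In particular, $S_s(k)=\exp(k^{1/2+o(1)})$ whenever $2\leq s\leq\sqrt k$, and $S_s(k)$ is superpolynomial in $k$ whenever $s=o(k/\log^5k)$.
\end{corollary}
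\begin{proof}
The upper bound is Theorem~\ref{thm:simulation} with $\varepsilon=1$.
For the lower bound take $n=4\lfloor k/128\rfloor$, so that $p_n\in\RBM_n(k,k,k)$.
Suppose that $q\in\RBM_n(m,s,W)$ and $D(p_n\|q)\leq1$.
Put $L=\log(nmsW)\leq\log(mW)+2\log k$.
We may assume $L\leq k$.
Theorem~\ref{thm:main} then gives $L^2+sL\log^2k\geq ck/\log^2k$, and one of the two summands is at least half of the right-hand side.
\end{proof}

\section{Unrestricted weights}\label{sec:unrestricted}

We now drop all bounds on the weights and ask for arbitrarily accurate approximation.
This is the inclusion problem of \citet{MMmixture}.
For $r\geq1$ define
\[
b_r=\sum_{i\leq r}\binom ni,
\qquad d_r(\Ycal)=1+\sum_{j}\Big(\binom{r+|\Ycal_j|-1}r-1\Big).
\]
The parameter count of $\RBM_{\Xcal,\Ycal}$ is $b_1d_1(\Ycal)-1$.
The numbers $d_r$ with $r>1$ give further obstructions to inclusion.

\begin{theorem}\label{thm:inclusion}
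Suppose that the distributions in $\RBM_{\Xcal,\Ycal}$ lie in the closure of $\RBM_{\Xcal,\Ycal'}$ for a set of parameters of positive Lebesgue measure.
Then
\[
d_r(\Ycal')\geq\tfrac12\min\{d_r(\Ycal),\,2^n/b_r\}\quad\text{for all }r\geq1 .
\]
\end{theorem}

The proof is related to the method of shifted partial derivatives~\citep{NW,Kayal}.
Here the derivatives are taken in the parameters and the shifts in the visible variables.

\begin{proof}
Let $F_\theta$ be the potential~\eqref{eq:potential} of $\RBM_{\Xcal,\Ycal}$, where $\theta$ lists the coefficients of $\ell_0$ and of the $\ell_{j,h}$ with $h\geq1$.
Let $V_r$ be the space of polynomial functions of degree at most $r$ on $\Xcal$, which has dimension $b_r$.
We estimate in two ways the dimension of
\[
O_r(\theta)=V_r+\sum_{1\leq|\alpha|\leq r}V_{r-|\alpha|}\cdot\partial_\theta^\alpha F_\theta\;\subseteq\;\R^\Xcal .
\]

\emph{Upper bound.}
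The closure of an exponential family on a finite set is the union of its restrictions to the facial sets, that is, to the sets of maximizers of linear combinations of the sufficient statistics~\citep{BN}.
By compactness, the closure of $\RBM_{\Xcal,\Ycal'}$ consists of the marginals of such restrictions of the joint family on $\Xcal\times\Ycal'$.
For fixed $x$, a linear combination of the joint sufficient statistics is a sum of functions of the individual hidden units.
So each non-empty slice of a facial set at $x$ is a product $\prod_j\Fcal_{j,x}$.
Every positive distribution in the closure is therefore proportional to the exponential of
\begin{equation}\label{eq:face}
\ell'_0(x)+\sum_j\log\sum_{h\in\Fcal_{j,x}}e^{\ell'_{j,h}(x)},
\end{equation}
for one of finitely many families of non-empty sets $\Fcal_{j,x}$, where the $\ell'$ are affine and $\ell'_{j,0}=0$.

Equality of $F_\theta$ with~\eqref{eq:face} is a system of polynomial equations in the exponentiated parameters.
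A semialgebraic set of positive measure has an interior point, semialgebraic surjections have semialgebraic sections, and semialgebraic maps are analytic on a dense open set~\citep{BCR}.
Hence for one family $\Fcal_{j,x}$ the equality holds on a non-empty open set $\Theta$ of parameters, with the $\ell'$ depending analytically on $\theta$.

Let $\pi'_{j,h}(x)$ be the conditional probability of state $h$ of unit $j$ in~\eqref{eq:face}, which is zero for $h\notin\Fcal_{j,x}$.
A derivative $\partial$ in $\theta$ sends the $j$-th summand of~\eqref{eq:face} to $\sum_{h\geq1}\pi'_{j,h}\,\partial\ell'_{j,h}$, and
\[
\partial\pi'_{j,h}=\pi'_{j,h}\Big(\partial\ell'_{j,h}-\sum_{h'\geq1}\pi'_{j,h'}\,\partial\ell'_{j,h'}\Big).
\]
All derivatives of the $\ell'$ lie in $V_1$.
By induction, $\partial^\alpha_\theta F_\theta$ lies in the sum of the spaces $V_{|\alpha|}\cdot(\pi'_j)^\beta$, over all $j$ and all multi-indices $\beta=(\beta_h)_{h\geq1}$ with $|\beta|\leq|\alpha|$.
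Counting these monomials gives $\dim O_r(\theta)\leq b_rd_r(\Ycal')$ on $\Theta$.

\emph{Lower bound.}
Let $G_j(y)=\log(1+\sum_{h=1}^{s_j-1}e^{y_h})$, and let $\pi_{j,h}$ be the conditional probabilities of the hidden states for $F_\theta$.
For $\beta\neq0$ and $|I|\leq|\beta|$, the function $x^I(\partial_y^\beta G_j)(\ell_j(x))$ is a derivative of $F_\theta$ of order $|\beta|$.
Thus $O_r(\theta)$ contains $V_r\cdot(\partial^\beta_yG_j)(\ell_j)$ for $1\leq|\beta|\leq r$.
In the variables $w_h=e^{y_h}$, the operator $w^\beta\partial_w^\beta$ is a linear combination of the $\partial_y^{\beta'}$ with $0\neq\beta'\leq\beta$.
Applied to $G_j$ it gives $(-1)^{|\beta|-1}(|\beta|-1)!\,\pi_j^\beta$.
So $O_r(\theta)$ contains the $M=b_rd_r(\Ycal)$ functions
\[
\chi_I\quad\text{and}\quad\chi_I\,\pi_j^\beta,
\qquad|I|\leq r,\quad1\leq|\beta|\leq r,
\]
where $\chi_I(x)=\prod_{i\in I}(-1)^{x_i}$.
They depend analytically on $\theta$, so their rank attains its maximum on a dense set, and in particular somewhere in $\Theta$.

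Take $e^{\ell_{j,h}(x)}=\tau\omega_{j,h}(x)$ with $\omega_{j,h}(x)=\prod_i\omega_{j,h,i}^{x_i}$.
As $\tau\to0$ we have $\tau^{-|\beta|}\pi_j^\beta\to\omega_j^\beta$.
The maximal rank is therefore at least the rank of the functions $\chi_I$ and $\chi_I\omega_j^\beta$, for any positive $\omega_{j,h,i}$.
Their minors are polynomials in the $\omega_{j,h,i}$, so the same holds for complex values.

Choose the $\omega_{j,h,i}$ independently and uniformly on the unit circle.
Let $\Gamma$ be the Gram matrix of the $M$ functions for the Hermitian product $2^{-n}\sum_xf(x)\overline{f'(x)}$.
Its diagonal entries are one, and distinct functions with the same monomial in $\omega$ are orthogonal.
For different monomials, the entry has the form $2^{-n}\sum_x\pm\prod_i\zeta_i^{x_i}$ with fixed signs and with $\zeta_i$ independent and uniform on the circle.
Its mean square is $2^{-n}$.
For some choice we thus have $\operatorname{tr}\Gamma^2\leq M+M^22^{-n}$, and
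\[
\operatorname{rank}\Gamma\geq\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}\Gamma^2}\geq\frac M{1+M2^{-n}}\geq\frac12\min\{M,2^n\}.
\]
Comparing with the upper bound and dividing by $b_r$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:mixtures}
Suppose that an RBM with $m$ hidden units of at most $s$ states approximates arbitrarily well the distributions in $\Mcal_{n,k}$, for a set of parameters of positive measure.
As $n\to\infty$:
\begin{itemize}
\item If $k>s\geq2$ are fixed, then $m=\Omega(n^{k-s})$.
\item If $k/n\to\infty$ and $s=O(n)$, then $m\geq2^{(1-o(1))n}$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:inclusion} gives
\[
m\binom{r+s-1}r\geq\frac12\min\Big\{\binom{r+k-1}r,\frac{2^n}{b_r}\Big\}.
\]
For the first item take $r=\lfloor n/4\rfloor$, for which $2^n/b_r$ grows exponentially.
For the second take $r=\lfloor\delta n\rfloor$ with a small fixed $\delta>0$.
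Then $\binom{r+k-1}r\geq(k/r)^r\geq2^n$ for large $n$, while $b_r\binom{r+s-1}r\leq2^{O(\delta\log(1/\delta))n}$.
Now let $\delta\to0$.
\end{proof}

The exponent in the second item is optimal, because $2^{n-1}-1$ binary hidden units suffice for universal approximation~\citep{MA}.
The corollary contrasts with the case of components with disjoint supports, where $k-1$ binary hidden units are enough~\citep{MMdiscrete}.

\section{Discussion}

The models between binary RBMs and na\"ive Bayes models can be exponentially more efficient than both extremes at once.
The encoded urn needs many hidden units, one for each draw, and it needs each of them to choose among many alternatives.
Giving up either feature at polynomial size costs a nearly linear amount of expected log-likelihood.
Pairwise connections among the visible units do not remove the obstruction in Theorem~\ref{thm:main}, since the test function of Lemma~\ref{lem:test} annihilates them for $g\geq2$.

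Our two kinds of lower bounds have different limitations.
Theorem~\ref{thm:main} gives a large error, but it depends logarithmically on the weights, and it concerns the divergence $D(p_n\|q)$ and not total variation.
Theorem~\ref{thm:inclusion} allows all weights, but it only shows that the error is positive.

Several questions remain.
Does Theorem~\ref{thm:main} hold without the dependence on $W$?
What is the order of $\log S_s(k)$ for $s$ between $\sqrt k$ and $k$, where the bounds of Corollary~\ref{cor:cost} do not match?
Does a single generic ternary hidden unit already require exponentially many binary units for arbitrarily accurate approximation?

\begin{thebibliography}{99}

\bibitem[Antolini et~al.(2025)]{AMO}
D.~Antolini, G.~Mont\'ufar, and A.~Oneto.
Hadamard ranks of algebraic varieties.
\emph{arXiv:2510.05231}, 2025.

\bibitem[Barndorff-Nielsen(1978)]{BN}
O.~Barndorff-Nielsen.
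\emph{Information and Exponential Families in Statistical Theory}.
Wiley, 1978.

\bibitem[Bochnak et~al.(1998)]{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}.
Springer, 1998.

\bibitem[Buhrman et~al.(1999)]{BCWZ}
H.~Buhrman, R.~Cleve, R.~de~Wolf, and C.~Zalka.
Bounds for small-error and zero-error quantum algorithms.
In \emph{Proc. 40th FOCS}, pages 358--368, 1999.

\bibitem[Hazan and Jaakkola(2012)]{Hazan}
T.~Hazan and T.~Jaakkola.
On the partition function and random maximum a-posteriori perturbations.
In \emph{Proc. 29th ICML}, 2012.

\bibitem[Kahn et~al.(1996)]{KLS}
J.~Kahn, N.~Linial, and A.~Samorodnitsky.
Inclusion-exclusion: exact and approximate.
\emph{Combinatorica}, 16:465--477, 1996.

\bibitem[Kayal(2012)]{Kayal}
N.~Kayal.
An exponential lower bound for the sum of powers of bounded degree polynomials.
\emph{ECCC}, TR12-081, 2012.

\bibitem[Linial and Nisan(1990)]{LN}
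N.~Linial and N.~Nisan.
Approximate inclusion-exclusion.
\emph{Combinatorica}, 10:349--365, 1990.

\bibitem[Martens et~al.(2013)]{Martens}
J.~Martens, A.~Chattopadhyay, T.~Pitassi, and R.~Zemel.
On the representational efficiency of restricted Boltzmann machines.
In \emph{Advances in Neural Information Processing Systems 26}, pages 2877--2885, 2013.

\bibitem[Mont\'ufar and Ay(2011)]{MA}
G.~Mont\'ufar and N.~Ay.
Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines.
\emph{Neural Computation}, 23:1306--1319, 2011.

\bibitem[Mont\'ufar and Morton(2015a)]{MMdiscrete}
G.~Mont\'ufar and J.~Morton.
Discrete restricted Boltzmann machines.
\emph{J. Mach. Learn. Res.}, 16:653--672, 2015a. arXiv:1301.3529.

\bibitem[Mont\'ufar and Morton(2015b)]{MMmixture}
G.~Mont\'ufar and J.~Morton.
When does a mixture of products contain a product of mixtures?
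\emph{SIAM J. Discrete Math.}, 29:321--347, 2015b. arXiv:1206.0387.

\bibitem[Mont\'ufar and Morton(2017)]{MMkronecker}
G.~Mont\'ufar and J.~Morton.
Dimension of marginals of Kronecker product models.
\emph{SIAM J. Appl. Algebra Geom.}, 1:126--151, 2017.

\bibitem[Mont\'ufar and Rauh(2017)]{MR}
G.~Mont\'ufar and J.~Rauh.
Hierarchical models as marginals of hierarchical models.
\emph{Int. J. Approx. Reason.}, 88:531--546, 2017.

\bibitem[Nisan and Szegedy(1994)]{NS}
N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials.
\emph{Comput. Complexity}, 4:301--313, 1994.

\bibitem[Nisan and Wigderson(1997)]{NW}
N.~Nisan and A.~Wigderson.
Lower bounds on arithmetic circuits via partial derivatives.
\emph{Comput. Complexity}, 6:217--234, 1997.

\bibitem[Razborov(2003)]{Razborov}
A.~A. Razborov.
Quantum communication complexity of symmetric predicates.
\emph{Izvestiya: Mathematics}, 67:145--159, 2003.

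\bibitem[Seigal and Mont\'ufar(2018)]{Seigal}
A.~Seigal and G.~Mont\'ufar.
Mixtures and products in two graphical models.
\emph{J. Algebraic Statistics}, 9, 2018. arXiv:1709.05276.

\bibitem[Sherstov(2011)]{Sherstov}
A.~A. Sherstov.
The pattern matrix method.
\emph{SIAM J. Comput.}, 40:1969--2000, 2011.

\bibitem[Shi and Zhu(2009)]{ShiZhu}
Y.~Shi and Y.~Zhu.
Quantum communication complexity of block-composed functions.
\emph{Quantum Inf. Comput.}, 9:444--460, 2009.

\bibitem[Smolensky(1986)]{Smolensky}
P.~Smolensky.
Information processing in dynamical systems: foundations of harmony theory.
In \emph{Parallel Distributed Processing}, volume~1. MIT Press, 1986.

\bibitem[Wu and Yang(2016)]{WuYang}
Y.~Wu and P.~Yang.
Minimax rates of entropy estimation on large alphabets via best polynomial approximation.
\emph{IEEE Trans. Inform. Theory}, 62:3702--3720, 2016.

\bibitem[Younes(1996)]{Younes}
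L.~Younes.
Synchronous Boltzmann machines can be universal approximators.
\emph{Appl. Math. Lett.}, 9:109--113, 1996.

\end{thebibliography}

\end{document}
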